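\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Constrained Maximum Correntropy Filtering Has No Spurious Optima for Symmetric Log-Concave Inputs and Gaussian Scale Mixture Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained maximum correntropy criterion (CMCC) algorithm performs stochastic gradient ascent on a nonconcave function. When the input is non-Gaussian and the constraint excludes the true system, existing analyses do not rule out spurious local maxima. This paper rules them out for all real, centrally symmetric, log-concave inputs, with independent noise that is a centered Gaussian scale mixture. This noise class contains zero-mean mixed Gaussian, Laplace, Cauchy, Student and symmetric alpha-stable noise. For every filter length, kernel bandwidth and nonempty closed convex constraint set, the expected correntropy has exactly one stationary point, its global maximizer. With independent identically distributed data and Robbins--Monro step-sizes, CMCC converges to this point almost surely and in mean square from every feasible start. The proof gives a convexity theorem of Busemann type: for symmetric log-concave $X$ and every continuous concave nondecreasing $\phi$, the function $w\mapsto E[\phi((w^TX)^2)]$ has convex sublevel sets. Symmetry and unimodality of the noise alone do not suffice, since an arbitrarily small fraction of uniformly distributed outliers can create a second local maximum.
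\end{abstract}

\section{Introduction}

Linear constraints let an adaptive filter keep a prescribed response, such as linear phase or unit gain in a look direction. The constrained least mean square algorithm \cite{frost,arab} minimizes a convex quadratic under such constraints, so its target is unambiguous, but it is sensitive to impulsive noise. Peng et al.\ \cite{peng} replaced the quadratic by correntropy \cite{liu} and obtained the \emph{constrained maximum correntropy criterion} (CMCC) algorithm. Correntropy is not concave, so it is no longer clear that gradient ascent solves the problem that was posed.

The analysis in \cite{peng} assumes Gaussian inputs, and related unconstrained analyses assume a Gaussian a priori error \cite{chen14,chen16}. In robust statistics, Mei et al.\ \cite{mei} proved that certain nonconvex regression risks have the true parameter as their only stationary point. Loh \cite{loh} studied stationary points near the true parameter, and Zhang et al.\ \cite{zhang} allowed a small amount of contamination. These results rely on the true parameter being available to the estimator. A constraint may place it arbitrarily far from the feasible set. Uniqueness then depends on whether the superlevel sets of correntropy are convex.

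The closest results come from convex geometry. Busemann's theorem \cite{busemann}, extended to log-concave and convex measures \cite{ball,cfpp}, states that for a symmetric log-concave vector $X$, the reciprocal of the density of $w^TX$ at zero is a norm of $w$. It follows that the reciprocal of correntropy is convex when the input and the noise are both symmetric and log-concave. Meyer and Reisner \cite{mr} and Bobkov \cite{bobkov} obtained convex level sets for the probability of a slab, and Berck \cite{berck} for the moments $E|w^TX|^p$ with $p>-1$; see \cite{lang} for recent related work. For log-concave input and impulsive noise, these theorems only express correntropy as an average of functions with convex superlevel sets. Averaging does not preserve that property in general.

The contributions of this paper are the following.
\begin{itemize}
\item First, for symmetric log-concave inputs and a noise class containing all centered Gaussian scale mixtures, we prove that correntropy has a single stationary point on each nonempty closed convex set. There is no restriction on the bandwidth, the dimension, the size or frequency of the impulses, or the distance from the true system to the set.
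\item Second, under the same assumptions we deduce global convergence of CMCC for independent identically distributed (i.i.d.) data and Robbins--Monro step-sizes. We also obtain convex sublevel sets for every robust loss with a nonincreasing weight function.
\item Finally, we show by example that uniqueness can fail for general symmetric unimodal noise and for general symmetric inputs.
\end{itemize}

Section II recalls the algorithm. Section III contains the main results, Section IV gives examples and counterexamples, and Section V concludes. The central inequality and the main counterexample are proved in the Appendices.

\section{CMCC Algorithm}

\subsection{Maximum Correntropy Criterion}

All signals are real. The desired response is $d=W^{*T}X+\upsilon$, where $X\in\mathbb{R}^M$ is the input, $W^*$ is the unknown system and $\upsilon$ is the noise. For a bandwidth $\sigma>0$, the correntropy of a weight vector $W$ is
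\begin{equation}
J(W)=E\big[\kappa_\sigma(d-W^TX)\big],\qquad
\kappa_\sigma(t)=\frac{1}{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{t^2}{2\sigma^2}\Big).
\end{equation}
A point $W$ of a closed convex set $\Omega$ is \emph{stationary} if $\nabla J(W)^T(W'-W)\le0$ for all $W'\in\Omega$. Every local maximizer on $\Omega$ is stationary.

\subsection{CMCC Algorithm}

Take $\Omega=\{W:C^TW=f\}$, where $C$ is an $M\times K$ matrix of rank $K<M$. Put $P=\mathbf I_M-C(C^TC)^{-1}C^T$ and $Q=C(C^TC)^{-1}f$. With step-sizes $\eta_n$, the recursion of \cite{peng} is
\begin{equation}\label{cmcc}
W(n)=P\big[W(n-1)+\eta_n\,g(e(n))\,e(n)X(n)\big]+Q,
\end{equation}
where $e(n)=d(n)-W^T(n-1)X(n)$ and $g(e)=\exp(-e^2/2\sigma^2)$. We never assume that $W^*\in\Omega$.

\section{Convergence Analysis}

We use two assumptions.
\begin{enumerate}
\item The input $X$ has an even log-concave density on $\mathbb{R}^M$.
\item The noise is independent of $X$ and is distributed as $\upsilon_0+\tau U$, with $\upsilon_0,\tau,U$ independent. Here $\upsilon_0$ is zero or has an even log-concave density, $\tau\ge0$ is an arbitrary random amplitude, and $U$ has density $\frac34(1-t^2)_+$.
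\end{enumerate}

Assumption 1) covers uniform laws on symmetric convex bodies and nondegenerate linear mixtures of independent symmetric uniform, Laplace or Gaussian sources. It implies that $X$ has all moments, so $J$ is smooth.

In assumption 2), $U$ is one coordinate of a uniform point in the unit ball of $\mathbb{R}^3$. Every radially nonincreasing density on $\mathbb{R}^3$ is a mixture of uniform densities on centered balls. Hence a standard normal variable $Z$ has the form $\tau U$, and so does every scale mixture $\varsigma Z$. No moment of the noise is required.

\subsection{Uniqueness of the Stationary Point}

\begin{theorem}\label{main}
Under assumptions 1) and 2), for every $\sigma>0$, all $W^*,W\in\mathbb{R}^M$ and every $u\ne0$,
\begin{equation}\label{curv}
u^T\nabla J(W)=0\quad\Longrightarrow\quad u^T\nabla^2J(W)\,u<0 .
\end{equation}
Consequently, the superlevel sets of $J$ are convex, and
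\begin{equation}\label{pseudo}
W'\neq W,\ \ J(W')\ge J(W)\quad\Longrightarrow\quad\nabla J(W)^T(W'-W)>0 .
\end{equation}
On every nonempty closed convex set, $J$ has exactly one stationary point $W_{opt}$, which is the unique global maximizer on that set.
\end{theorem}

The proof rests on the following lemma, established in Appendix A.

\begin{lemma}\label{key}
Let $(S,Y)$ have a symmetric log-concave law on $\mathbb{R}^2$, possibly supported on a line, and let $Y$ have a density. Put $m_j(t)=E[Y^j\kappa_\sigma(t-S)]$. There is a real number $\lambda$ such that
\begin{equation}\label{keyineq}
\int_0^T t\,\big[\lambda m_1(t)-m_2'(t)\big]\,dt>0\qquad\text{for all }T>0 .
\end{equation}
\end{lemma}

One multiplier $\lambda$ serves every $T$. This is what allows averaging over the noise amplitude.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\tau>0$ almost surely. Indeed, $J$ is unchanged if the bandwidth is reduced to $\sigma/\sqrt2$ and an independent $\sigma Z/\sqrt2$ is added to the noise. In $\mathbb{R}^3$, the convolution of an isotropic Gaussian with the uniform law on a centered ball has a radially nonincreasing density \cite{anderson}. Thus $\tau U+\sigma Z/\sqrt2$ has the form $\tau'U$ with $\tau'>0$.

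Put $S=(W-W^*)^TX+\upsilon_0$ and $Y=u^TX$. This pair satisfies the hypotheses of Lemma \ref{key}. By symmetry of the noise,
\[
J(W+zu)=E[j_\tau(z)],\qquad j_T(z)=E[\kappa_\sigma(S+zY-TU)] .
\]
The density of $TU$ is $q_T(t)=3(T^2-t^2)_+/(4T^3)$. The function $m_1$ is odd and $m_2$ is even, so integration by parts gives
\begin{equation}\label{derivs}
j_T'(0)=-\int q_Tm_1'=-\frac3{T^3}\int_0^Tt\,m_1\,dt,\qquad
j_T''(0)=\int q_Tm_2''=\frac3{T^3}\int_0^Tt\,m_2'\,dt .
\end{equation}
By Lemma \ref{key}, $j_T''(0)+\lambda j_T'(0)<0$ for all $T>0$. The first two derivatives of $j_T$ are bounded uniformly in $T$ and $z$. Averaging over $T=\tau$ therefore yields
\[
u^T\nabla^2J(W)\,u+\lambda\,u^T\nabla J(W)<0,
\]
which proves (\ref{curv}).

By dominated convergence, the positive function $J$ tends to zero at infinity. On any line it thus has a critical point, and by (\ref{curv}) every such point is a strict local maximum. Two of them would enclose a local minimum, so there is exactly one. The derivative along the line is positive before it and negative after it. This proves convexity of the superlevel sets and (\ref{pseudo}).

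Finally, $J$ attains its maximum on each nonempty closed convex set. If $W$ is stationary there, (\ref{pseudo}) gives $J(W')<J(W)$ for every other feasible $W'$.
\end{proof}

\noindent\textbf{Remark:} Theorem \ref{main} involves only the law of one sample. It therefore applies to a tapped delay line whose regressor satisfies assumption 1), although successive regressors are dependent.

\subsection{Global Convergence}

\begin{theorem}\label{conv}
Let $(X(n),\upsilon(n))$ be i.i.d.\ and satisfy assumptions 1) and 2). Let the deterministic step-sizes $\eta_n>0$ satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Then, for every $\sigma>0$ and every fixed feasible $W(0)$, the iterates (\ref{cmcc}) converge to the constrained global maximizer $W_{opt}$ almost surely and in mean square.
\end{theorem}

\begin{proof}
All iterates are feasible, so $W(n)=W(n-1)+\eta_n\zeta_n$ with $\zeta_n=g(e(n))e(n)PX(n)$. Let $E_{n-1}$ denote expectation given the past. Then
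\[
\|\zeta_n\|\le\sigma\|X(n)\|,\qquad E_{n-1}[\zeta_n]=\sqrt{2\pi}\,\sigma^3P\nabla J(W(n-1)).
\]
By (\ref{pseudo}), the continuous function $D(W)=\sqrt{2\pi}\,\sigma^3\nabla J(W)^T(W_{opt}-W)$ is positive at every feasible $W\neq W_{opt}$. For $V_n=\|W(n)-W_{opt}\|^2$ we have
\begin{equation}\label{energy}
E_{n-1}[V_n]\le V_{n-1}-2\eta_nD(W(n-1))+\eta_n^2\sigma^2E\|X\|^2 .
\end{equation}
The last terms are summable. By supermartingale convergence \cite{rs}, almost surely $V_n$ has a finite limit and $\sum\eta_nD(W(n-1))<\infty$. If the limit were positive, the iterates would eventually remain in a compact set on which $D$ has a positive minimum. This contradicts $\sum\eta_n=\infty$, so $V_n\to0$ almost surely.

By (\ref{energy}), $E[V_n]$ is bounded. Also $E_{n-1}[(V_n-V_{n-1})^2]\le c\,\eta_n^2(1+V_{n-1})$ for a constant $c$. Together with (\ref{energy}), this gives $E[V_n^2]\le E[V_{n-1}^2]+c'\eta_n^2$. Hence $(V_n)$ is uniformly integrable and $E[V_n]\to0$.
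\end{proof}

\subsection{General Robust Losses}

A loss $\rho(t)=\phi(t^2)$ has a nonincreasing weight function $\rho'(t)/t$ on $(0,\infty)$ exactly when $\phi$ is concave. This is the standard class for half-quadratic and reweighted least squares methods \cite{black}. It contains the Welsch, Cauchy, Geman--McClure, Tukey and truncated quadratic losses, and all their positive combinations at arbitrary scales.

\begin{corollary}\label{loss}
Under assumption 1), for every continuous concave nondecreasing $\phi:[0,\infty)\to\mathbb{R}$, the function $w\mapsto E[\phi((w^TX)^2)]$ has convex sublevel sets.
\end{corollary}

\begin{proof}
In Theorem \ref{main}, take $W^*=0$ and $\upsilon_0=0$, and let $\tau$ take finitely many values $T_i>0$. Quasi-concavity passes to pointwise limits. Letting $\sigma\to0$ shows that $E\sum_ic_i(T_i^2-(w^TX)^2)_+$ is quasi-concave for all $c_i\ge0$. This is the claim for $\phi(s)=\sum_ic_i\min(s,T_i^2)$. In general, $\phi-\phi(0)$ is an increasing limit of such functions, and monotone convergence completes the proof.
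\end{proof}

\noindent\textbf{Remark:} The choice $\phi(s)=s^{p/2}$ recovers the case $0<p<1$ of Berck's theorem \cite{berck}. If $(X,d)$ has an even log-concave joint density, applying the corollary to $(X,d)$ shows that $E[\rho(d-W^TX)]$ is quasi-convex in $W$, with no linear model assumed.

\section{Examples and Counterexamples}

\subsection{Non-Gaussian Noise Models}

The four heavy-tailed noises simulated in \cite{peng} are zero-mean mixed Gaussian, symmetric alpha-stable, Laplace and Cauchy noise. All are centered Gaussian scale mixtures, as are Student, Bernoulli--Gaussian and Middleton class A noise. Assumption 2) holds for all their parameter values. The binary noise of \cite{peng}, skewed stable laws and mixtures with nonzero component means are not covered.

\subsection{Uniform Outliers and Binary Inputs}

Taking $U$ uniform on $[-1,1]$ in assumption 2) would admit every symmetric unimodal noise. Theorem \ref{main} would then be false, as Appendix B shows.

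\begin{theorem}\label{counter}
Let $\sigma>0$ and $\theta\in(0,1)$. Take $M=2$, $W^*=0$ and the constraint $w_1=1$. There are an input satisfying assumption 1) and an independent noise for which $J$ has at least two local maxima on the constraint line. The noise is a mixture of two centered uniform laws, and the wider one has probability less than $\theta$.
\end{theorem}

Log-concavity of the input cannot simply be dropped either. Keep the same system and constraint, let $\upsilon=0$, and let $X$ be uniform on $\{\pm1\}^2$. Then $J(1,z)=[\kappa_\sigma(1+z)+\kappa_\sigma(1-z)]/2$, which has two local maxima when $\sigma<1$.

\subsection{Parameter Selection}

Under assumptions 1) and 2), a small bandwidth cannot create a spurious optimum of the expected correntropy. The bandwidth can still affect the location of $W_{opt}$, the gradient noise and the convergence speed. The theorems make no claim about local maxima of a finite-sample correntropy.

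\section{Conclusion}

For symmetric log-concave inputs and independent noise in a class containing all centered Gaussian scale mixtures, the CMCC problem has one stationary point at every bandwidth, whether or not the true system is feasible. With i.i.d.\ data and Robbins--Monro step-sizes, the algorithm finds that point. The uniform-outlier example shows that the shape of the impulse distribution matters even when impulses are rare. Complex-valued data, convergence with dependent regressors and the steady state at a constant step-size are not treated here.

\appendices

\section{Proof of Lemma \ref{key}}

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}. Splitting the second moment of a section into two log-concave halves follows the idea of Berck \cite{berck}.

\subsection{Normalization}

Let $p(t,y)$ be the even log-concave density of $(S+\sigma Z,Y)$, with $Z$ an independent standard normal variable. Define
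\[
G(t,c)=\int(y-c)_+^2\,p(t,y)\,dy,\qquad H(t,c)=\int(y-c)_+\,p(t,y)\,dy,\qquad N(t)=\int_0^\infty p(t,y)\,dy .
\]
Both $G$ and $H$ are jointly log-concave. Write $G(t)=G(t,0)$ and $H(t)=H(t,0)$. These are Gaussian convolutions, hence positive, integrable and real-analytic. Since $Y$ has no atoms, $G(t,c)$ is $C^2$, with $G_c=-2H$ and $G_{cc}(t,0)=2N(t)$. Evenness of $p$ gives
\[
m_1(t)=H(t)-H(-t),\qquad m_2(t)=G(t)+G(-t).
\]
With $F=\lambda H-G'$, inequality (\ref{keyineq}) becomes
\begin{equation}\label{goal}
\Psi_+(T):=\int_0^TtF(t)\,dt\ >\ \int_0^TtF(-t)\,dt=:\Psi_-(T).
\end{equation}

The function $\gamma=G'/G$ is nonincreasing, analytic and nonconstant, so it is strictly decreasing. If $G'(0)=0$, then $m_2'<0$ on $(0,\infty)$ and $\lambda=0$ works. Otherwise we may assume $G'(0)>0$, replacing $Y$ by $-Y$ if necessary. The existence of $\lambda$ is unaffected by positive rescalings of $t$, $y$ and $p$. We therefore normalize
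\[
G(0)=H(0)=G'(0)=1 .
\]
Let $\bar G=\max G$, attained at $t_0>0$. Since $\gamma\le1$ on $[0,\infty)$, we have $G'\le\bar G$ there, and $t_0\ge\log\bar G$.

\subsection{A Family of Monotone Quantities}

Put $\ell=H/G$. The Hessian of $\log G(t,c)$ at $c=0$ is
\[
\begin{pmatrix}\gamma'&-2\ell'\\-2\ell'&2N/G-4\ell^2\end{pmatrix},
\]
and it is negative semidefinite. The Cauchy--Schwarz inequality gives $N/G\ge\ell^2$. Hence
\begin{equation}\label{ode}
\gamma'\le-2(\ell'/\ell)^2,\qquad H^2/G\le N\le2H^2/G .
\end{equation}
For real $\beta$ and $k$, define
\[
\Xi_{\beta,k}=(\gamma-\beta)\,\ell^{-k}\,(G\ee^{-\beta t})^{-k^2/8}.
\]
Its derivative is a positive multiple of
\[
\gamma'-k(\gamma-\beta)\frac{\ell'}{\ell}-\frac{k^2}{8}(\gamma-\beta)^2\le-2\Big[\frac{\ell'}{\ell}+\frac k4(\gamma-\beta)\Big]^2 .
\]
So $\Xi_{\beta,k}$ is nonincreasing, and $\Xi_{\beta,k}(0)=1-\beta$.

Let $a=4-2\sqrt2$ and $b=4+2\sqrt2$. For $k\in\{a,b\}$ we have $\Xi_{0,k}=G'/H^k$. Therefore
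\begin{equation}\label{powers}
G'\le\min(H^a,H^b)\ \text{ on }[0,\infty),\qquad G'\ge\max(H^a,H^b)\ \text{ on }(-\infty,0].
\end{equation}
The marginal $N(t)+N(-t)$ is even and log-concave, so $N(t)\le2N(0)\le4$ by (\ref{ode}). The choice $(\beta,k)=(0,2)$ then gives
\begin{equation}\label{twoH}
G'\le H^2/\sqrt G\le H\sqrt N\le2H\quad\text{on }[0,\infty).
\end{equation}
Finally, (\ref{ode}) and the Cauchy--Schwarz inequality give, for $t\ge0$,
\begin{equation}\label{ell}
|\log\ell(t)|\le\sqrt{t(1-\gamma(t))/2}\le\tfrac23\,t(1-\gamma(t))+\tfrac3{16}.
\end{equation}

\subsection{The Multiplier and Upper Bounds for $F(-t)$}

Choose
\[
\lambda=\min\Big\{2.1,\ \max\Big\{1.225,\ a\Big(\frac{1+\bar G}{2}\Big)^{1-1/a}\Big\}\Big\}.
\]
Since $a<\lambda<b$, (\ref{powers}) and Bernoulli's inequality give
\begin{equation}\label{neg1}
F(-t)\le\lambda H(-t)-H(-t)^\lambda\le\lambda-1\qquad(t\ge0).
\end{equation}

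For a decaying bound, write $\hat G=G(-t)\ee^{2t/3}$ and evaluate $\gamma,\ell$ at $-t$. The inequality $\Xi_{2/3,3}(-t)\ge1/3$ reads $\gamma\ge\frac23+\frac13\ell^3\hat G^{9/8}$. Thus
\[
\ee^{2t/3}F(-t)\le\lambda\ell\hat G-\tfrac13\ell^3\hat G^{17/8}-\tfrac23\hat G .
\]
Apply the arithmetic--geometric mean inequality, with weights $\frac13,\frac7{24},\frac38$, to the numbers $\ell^3\hat G^{17/8}$, $\frac{16}7\hat G$ and $(\frac7{16})^{7/9}\lambda^{8/3}$. Their weighted geometric mean is $\lambda\ell\hat G$, so
\begin{equation}\label{neg2}
F(-t)\le c_\lambda\ee^{-2t/3},\qquad c_\lambda=\tfrac38\big(\tfrac7{16}\big)^{7/9}\lambda^{8/3}<0.1972\,\lambda^{8/3}.
\end{equation}

We have $a\,(1.35)^{1-1/a}=1.2242\ldots<1.225$. So $\bar G\le1.7$ implies $\lambda=1.225$, while $\bar G\ge1.7$ implies $\lambda\le1.225\,(\bar G/1.7)^{3/8}$. As $c_{1.225}<0.34$, it follows that
\begin{equation}\label{clam}
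c_\lambda\le\max(0.34,\ 0.2\,\bar G).
\end{equation}

\subsection{The Range Before $G$ Becomes Small}

Let $0<t\le t_0$, so that $G\ge1$ and $0\le\gamma\le1$. We claim that $F(t)>0$ and $F(t)\ge F(-t)$. There are three cases.

\begin{enumerate}
\item $H(t)\ge1$. By (\ref{neg1}), it suffices to show $G'-1\le\lambda(H-1)$. We may assume $x:=G'(t)\in(1,\bar G]$. By (\ref{powers}), $H\ge x^{1/a}$. Jensen's inequality for the convex function $s^{1/a-1}$ on $[1,x]$ gives
\[
\frac{x-1}{H-1}\le\frac{x-1}{x^{1/a}-1}\le a\Big(\frac{1+x}2\Big)^{1-1/a}.
\]
For $x\le22$ the last expression is below $2.1$. For $x\ge22$, (\ref{twoH}) bounds the first ratio by $(x-1)/(x/2-1)\le2.1$. The ratio is therefore at most $\lambda$.

\item $3/4\le H(t)\le1$. Here $F\ge\lambda H-H^b$. This is concave in $H$ and at least $\lambda-1$ at both endpoints, because $(3/4)^b<0.15$. Apply (\ref{neg1}).

\item $H(t)\le3/4$. By (\ref{powers}) and (\ref{ell}),
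\[
F\ge(\lambda-0.19)H\ge0.829\,(\lambda-0.19)\,\ee^{-2t/3}.
\]
The coefficient exceeds $0.1972\,\lambda^{8/3}$ at $\lambda=1.225$ and at $\lambda=2.1$, hence between them by convexity. Apply (\ref{neg2}).
\end{enumerate}

Now define $t_1>t_0$ by $G(t_1)=\bar G/10$, and let $t_0\le t\le t_1$. Put $s=-t\gamma(t)\ge0$. Concavity of $\log G$ gives $s\ge\log(\bar G/G)$. By (\ref{ell}) and $\lambda\ee^{-3/16}>1$, we have $\lambda\ell\ge\ee^{-2t/3}(1-2s/3)$. Also $1/t\ge(2\ee/3)\ee^{-2t/3}$. Hence
\[
\ee^{2t/3}F(t)=\ee^{2t/3}G\,(\lambda\ell+s/t)\ge G\,\big(1+1.14\log(\bar G/G)\big)\ge0.36\,\bar G>c_\lambda .
\]
The second inequality uses concavity in $G\in[\bar G/10,\bar G]$, and the last uses (\ref{clam}).

Thus the analytic function $F(t)-F(-t)$ is nonnegative on $(0,t_1]$ and not identically zero. This proves (\ref{goal}) for $T\le t_1$. From now on $T>t_1$.

\subsection{Two Direct Cases}

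Suppose that $\bar G\ge1.7$. Since $F>0$ on $(0,t_0]$ and $F\ge-G'\ge0$ afterwards,
\[
\Psi_+(T)\ge t_0\big(\bar G-G(T)\big)\ge0.9\,\bar G\log\bar G>0.47\,\bar G .
\]
By (\ref{neg2}) and (\ref{clam}), $\Psi_-(T)\le\frac94c_\lambda\le0.45\,\bar G$. So (\ref{goal}) holds.

We may now assume $\bar G<1.7$. Then $\lambda=1.225$, $c_\lambda<0.34$ and $\omega:=G(T)<0.17$. Integration by parts gives
\begin{equation}\label{Gam}
\Psi_+(T)=\Gamma-T\omega,\qquad\Gamma=\int_0^T\big[G(t)+\lambda tH(t)\big]\,dt .
\end{equation}
By log-concavity of $G$, $\Gamma\ge T\int_0^1\omega^\rho\,d\rho$.

Suppose that $\omega\ge0.002$. The function $\int_0^1\omega^\rho d\rho-\omega$ is concave, and it exceeds $0.158$ at $\omega=0.002$ and at $\omega=0.17$. Hence $\Psi_+(T)>0.158\,T$. On the other hand, (\ref{neg2}) with $x=2T/3$ gives
\[
\Psi_-(T)\le0.765\,\big[1-(1+x)\ee^{-x}\big]\le0.765\cdot0.3\,x=0.153\,T .
\]
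Here $[1-(1+x)\ee^{-x}]/x$ is largest at the positive root $x=1.793\ldots$ of $\ee^x=1+x+x^2$, where it equals $x\ee^{-x}<0.3$. Again (\ref{goal}) holds.

It remains to treat $\omega<0.002$. The ratio $\omega/\int_0^1\omega^\rho d\rho$ is increasing and is below $0.0125$ at $0.002$. So (\ref{Gam}) gives $\Psi_+(T)\ge0.9875\,\Gamma$. Define $\varepsilon>0$ by $\Gamma=\varepsilon+\frac34\lambda\varepsilon^2$. Then
\begin{equation}\label{gain}
\Psi_+(T)\ge0.9875\,\varepsilon+0.907\,\varepsilon^2 .
\end{equation}

\subsection{Comparison of the Two Sides}

We now use log-concavity across the line $y=0$ to show that fast decay on the right forces fast decay on the left:
\begin{equation}\label{glue}
F(-t)\le\ee^{4.2-t/\varepsilon}\qquad(0<t\le T).
\end{equation}

First consider the central section. On $[0,\infty)$, $p(0,\cdot)$ is nonincreasing, hence a mixture of indicators of intervals $[0,s]$. So $G(0,c)=\int(s-c)_+^3\,\mu(ds)$ for $c\ge0$ and some positive measure $\mu$. By Minkowski's inequality, $G(0,c)^{1/3}$ is convex. Its value at $0$ is $1$ and its slope there is $-2/3$. Moreover, $H(0,c)/G(0,c)$ is nondecreasing where $G(0,c)>0$, by log-concavity. Therefore
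\begin{equation}\label{center}
H(0,c)\ge G(0,c)\ge(1-2c/3)_+^3\qquad(c\ge0).
\end{equation}

Next fix $t\in(0,T]$, and put $L=G(-t)/H(-t)$ and $h=H(-t)^2/G(-t)$. Let $r\in[0,1]$ and $c=L+r$. Evenness of $p$ and the Cauchy--Schwarz inequality give
\[
rH(-t)=\int_0^\infty y(c-y)\,p(-t,y)\,dy\le\sqrt{G(-t)\,G(t,-c)} .
\]
Likewise, $H(t,-c)\ge cN(-t)-H(-t)\ge hr$. Hence
\begin{equation}\label{far}
\min\{G(t,-L-r),\,H(t,-L-r)\}\ge hr^2 .
\end{equation}

Let $\rho_0=3/(3+2L)<1$. For $0\le\rho\le\rho_0$, take $r=1-(2+2L)\rho/(3-\rho)\in[0,1]$. Then
\[
(\rho t,0)=(1-\rho)\big(0,\tfrac32(1-r)\big)+\rho\,(t,-L-r).
\]
By joint log-concavity, (\ref{center}) and (\ref{far}), both $G(\rho t)$ and $H(\rho t)$ are at least $r^{3-\rho}h^\rho$. The function $(1-x/n)^n$ is nondecreasing in $n\ge x$, and $3-\rho\ge3-\rho_0=(2+2L)\rho_0$. With $\nu=\max(0,-\log h)$, we conclude that for all $\rho\ge0$,
\begin{equation}\label{env}
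\min\{G(\rho t),H(\rho t)\}\ge\varphi(\rho):=(1-\rho/\rho_0)_+^{3-\rho_0}\,\ee^{-\nu\rho}.
\end{equation}

Write $I=\int_0^\infty\varphi$. We need two estimates:
\begin{equation}\label{moments}
I\ge\frac1{3+8L/3+\nu},\qquad\int_0^\infty\rho\,\varphi(\rho)\,d\rho\ge\frac34I^2 .
\end{equation}
For the first, the log-concave function $(1-\rho/\rho_0)_+^{3-\rho_0}$ has the same initial value and integral as $\ee^{-(3+8L/3)\rho}$. Their difference changes sign once, from positive to negative. Its integral against the nonincreasing weight $\ee^{-\nu\rho}$ is therefore nonnegative.

For the second, $\sqrt\varphi$ is a product of nonnegative, nonincreasing convex functions, so it is convex. The function $(1-\rho/(3I))_+^2$ has the same initial value and integral as $\varphi$. Hence $\varphi$ lies first below it and then above it, and has at least its first moment $\frac34I^2$.

By (\ref{Gam}), (\ref{env}) and (\ref{moments}), $\Gamma\ge tI+\frac34\lambda(tI)^2$. So $tI\le\varepsilon$, and
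\begin{equation}\label{teps}
t/\varepsilon\le3+8L/3+\nu .
\end{equation}

If $h>1$, then $\nu=0$ and $L^2=G(-t)/h<1$. Thus $t/\varepsilon\le17/3$, and (\ref{neg1}) gives $F(-t)\le0.225<\ee^{4.2-17/3}$. This proves (\ref{glue}) in that case.

If $h\le1$, then $\gamma(-t)\ge1$ gives $F(-t)\le hL(\lambda-L)$. We may assume $L<\lambda$. By (\ref{teps}),
\[
F(-t)\le L(\lambda-L)\,\ee^{8L/3}\,\ee^{3-t/\varepsilon}.
\]
The function $\log L+\log(1.225-L)+8L/3$ is concave. At $L=0.956$ its value is below $1.192$ and its derivative has modulus below $0.005$. It is therefore below $1.2$ on $(0,1.225)$, which completes the proof of (\ref{glue}).

\subsection{The Final Estimate}

By (\ref{neg2}) and (\ref{glue}), $F(-t)\le0.34\min(\ee^{-2t/3},\ee^{5.28-t/\varepsilon})$ on $(0,T]$. Integrate over the level sets of this bound, writing the level as $0.34\,\ee^{-s}$. For any splitting point $x\ge0$,
\[
\Psi_-(T)\le0.17\int_0^\infty\ee^{-s}\min\big\{\tfrac32s,\ \varepsilon(5.28+s)\big\}^2\,ds\le A_x+B_x\varepsilon^2,
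\]
where
\[
A_x=0.3825\,\big[2-\ee^{-x}(x^2+2x+2)\big],\qquad B_x=0.17\,\ee^{-x}\big[(6.28+x)^2+1\big].
\]
By (\ref{gain}), it suffices to find, for each $\varepsilon>0$, some $x$ such that
\[
\Delta_x(\varepsilon):=0.9875\,\varepsilon+(0.907-B_x)\,\varepsilon^2-A_x>0 .
\]
In the following table, $A_x$ and $B_x$ are rounded up.
\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline\hline
Range of $\varepsilon$ & $x$ & $A_x$ & $B_x$ & Lower bounds for $\Delta_x$ at the endpoints\\
\hline
$(0,\,0.1]$ & $0$ & $0$ & $6.875$ & $0,\ \ 0.039$\\
$[0.1,\,0.3]$ & $1$ & $0.0615$ & $3.378$ & $0.012,\ \ 0.012$\\
$[0.3,\,0.4]$ & $1.5$ & $0.1463$ & $2.334$ & $0.021,\ \ 0.020$\\
$[0.4,\,1]$ & $2$ & $0.2474$ & $1.601$ & $0.036,\ \ 0.046$\\
\hline
\end{tabular}
\end{center}
In each row $\Delta_x$ is concave, so it is positive throughout the range. For $\varepsilon\ge1$, (\ref{neg2}) and (\ref{gain}) give $\Psi_-(T)\le0.765<\Psi_+(T)$. This proves (\ref{goal}) in all cases. \hfill$\square$

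\section{Proof of Theorem \ref{counter}}

For small $\epsilon>0$, let $X=(X_1,X_2)$ have density proportional to the even log-concave function
\[
p(t,y)=\ee^{-|t-\epsilon y|}\,\mathbf 1\{|y-t/2|\le1,\ |t+\epsilon y/2|\le\epsilon\}.
\]
For $j=1,2$, define
\[
n_j(t)=\int y^jp(t,y)\,dy,\qquad k_j(t)=\int_0^\infty y^jp(t,y)\,dy,\qquad r_j(t)=\ee^t\int_0^{1+t/2}y^j\ee^{-\epsilon y}\,dy .
\]
Then $n_j(t)=k_j(t)+(-1)^jk_j(-t)$. The functions $k_j$ are Lipschitz and piecewise analytic. For fixed $\epsilon$, the definition of $p$ gives:
\begin{itemize}
\item $k_j=r_j$ on $[-\epsilon,0]$;
\item $k_j(t)=r_j(t)+O(t^{j+2})$ as $t\downarrow0$;
\item $k_j(t)=r_j(t)+O(|t+\epsilon|^{j+1})$ near $-\epsilon$;
\item $k_j(t)=O(|t-\epsilon|^{j+1})$ near $\epsilon$.
\end{itemize}
In particular, $n_2$ is $C^1$ near $\epsilon$ and near every small $\delta>0$, and
\begin{align*}
n_1(\delta)&=2r_1'(0)\,\delta+O(\delta^3),& n_2'(\delta)&=2r_2''(0)\,\delta+O(\delta^3),\\
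n_1(\epsilon)&=-r_1(-\epsilon),& n_2'(\epsilon)&=-r_2'(-\epsilon).
\end{align*}
As $\epsilon\to0$, $r_j(t)$ and its derivatives converge locally uniformly to those of $\ee^t(1+t/2)^{j+1}/(j+1)$. Hence
\[
r_1'(0)\to1,\qquad r_2''(0)\to\tfrac{11}6,\qquad r_1(-\epsilon)\to\tfrac12,\qquad r_2'(-\epsilon)\to\tfrac56 .
\]
Choose $\epsilon$ small and then $\delta$ much smaller. Since $11/6>5/3$, we obtain
\begin{equation}\label{signs}
n_1(\delta)>0>n_1(\epsilon),\qquad\frac{n_2'(\delta)}{n_1(\delta)}>\frac{n_2'(\epsilon)}{n_1(\epsilon)},\qquad\frac{n_1(\delta)}{|n_1(\epsilon)|}<5\delta .
\end{equation}
For a sufficiently small bandwidth $\sigma_0$, these inequalities also hold for $m_j=n_j*\kappa_{\sigma_0}$.

Put $c=m_1(\delta)/|m_1(\epsilon)|$, and let the noise density be proportional to $\mathbf 1_{[-\delta,\delta]}+c\,\mathbf 1_{[-\epsilon,\epsilon]}$. The wider component has probability at most $c\epsilon/\delta<5\epsilon$, which is below $\theta$ for small $\epsilon$.

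Let $j(z)=J(1,z)$ at bandwidth $\sigma_0$. As in (\ref{derivs}), up to a common positive factor,
\[
j'(0)=-\big[m_1(\delta)+c\,m_1(\epsilon)\big]=0,\qquad j''(0)=m_2'(\delta)+c\,m_2'(\epsilon)>0,
\]
where the inequality follows from (\ref{signs}). So $z=0$ is a strict local minimum. Since $j$ is positive and vanishes at infinity, it has a local maximum on each side of $0$. Multiplying the input and the noise by $\sigma/\sigma_0$ gives the same conclusion at the prescribed bandwidth $\sigma$. \hfill$\square$

\end{document}
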